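# Deep Exploration in Almost-Linear Memory for Luck-Free Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear action value function has $d$ parameters, while the usual representations of uncertainty about it have $d^2$. We show that deep exploration can require much less than the latter, without any Bellman completeness assumption. We consider episodic environments with i.i.d. initial states in which optimal action values are linear with bounded weights, integer-valued, and unaffected by the randomness of transitions. For every fixed $\epsilon>0$, we construct an agent that retains $d^{1+\epsilon}$ bits, up to logarithmic factors. Its regret is polynomial in the dimension, horizon, number of actions and weight bound, and polylogarithmic in the number of episodes. With $d/2$ bits, regret can be linear. The agent retains short codes for its past exploratory policies, and it decodes them by interacting with the environment.

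## 1 Introduction

*"The world is its own best model."*

Brooks (1990) meant this as advice about perception: a robot need not store what it can observe again. The advice seems not to apply to epistemic uncertainty. Which observations an agent has already made is a fact about the agent, and those observations may have taken long and careful sequences of actions to reach. Remembering how to repeat them looks as costly as remembering them. We show that it can be far cheaper.

### 1.1 The Size of an Epistemic State

Lu et al. (2021, Chapter 5) ask what information an agent should retain. They argue that a point estimate of the value function is not enough for deep exploration. They also note that covariance matrices, replay buffers and large ensembles become unaffordable at scale. In the context of linear bandits, they suggest that an epistemic state with $O(d)$ parameters might preserve reasonable data efficiency. This raises a basic question: **how much larger than a point estimate must an epistemic state be to support deep exploration?**

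We study this question when the features are assumed to represent only the optimal action value function. We restrict attention to environments with i.i.d. initial states, integer values and no luck, in a sense defined in Section 2. Examples include randomly generated deterministic puzzles with integer scores.

For this class we determine the exponent. For each $D$ up to $\lceil\log_2 d\rceil$, about $d^{1+1/D}$ bits suffice for regret bounded by a polynomial of degree $O(D)$ in the problem parameters and the logarithm of the number of episodes. Order $d$ bits are necessary.

### 1.2 Memory Versus Data

Wen and Van Roy (2013) showed that linear optimal action values suffice for efficient exploration in deterministic systems. They allow arbitrary initial states and real values, which we do not. Du et al. (2019, 2020) treat limited noise and misspecification under a gap condition. These agents retain enough data or constraints to span the explored features, which can take order $d^2$ numbers. To our knowledge, no published agent attains polynomial regret over our class with $d^{2-\Omega(1)}$ bits. Some assumption beyond linearity is needed even with unlimited memory (Weisz et al., 2022).

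Work on memory-efficient exploration has relied on more structure. For low-rank Markov decision processes with horizon $\tau$, Zanette and Wainwright (2022) attain square-root regret with $\tilde O(d^3\tau^2)$ storage, and John et al. (2024) study further space savings. Wu et al. (2024) and Mhammedi et al. (2026) address computation for deterministic dynamics under Bellman completeness. For linear bandits, the analysis of ensemble sampling by Janz et al. (2024) uses order $d\log T$ members. In the other direction, Raz (2016) showed that some learning problems with $d$-bit answers require order $d^2$ bits of memory or exponentially many samples.

Our agent builds on several existing ideas:

- Data can be regenerated by executing stored policies (Agarwal et al., 2020; Zanette and Wainwright, 2022).
- Random priors can detect novelty (Osband et al., 2018; Burda et al., 2019), and can be drawn from short seeds (Alon et al., 1999).
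- Parameters fitted within a random subspace have short descriptions (Li et al., 2018).
- Recomputation can replace storage (Savitch, 1970).
- Determinants measure progress (Abbasi-Yadkori et al., 2011), and filtering boosts accuracy (Schapire, 1990).

Policy replay alone does not answer the question, because it can require $d$ policies with $d$ parameters each. The new ingredient is a dichotomy. Either a policy has a short code relative to the data that other policies generate, or it reveals many directions that they do not. The second case can occur only a few times.

### 1.3 Preview

Section 2 presents the model and the main results. Section 3 explains how a small ensemble seeks information, and Section 4 explains how to retain that ensemble in compressed form. Section 5 assembles the agent and bounds its memory and regret. Numerical details appear in Appendix A.

## 2 Environments and Agents

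### 2.1 Environments

An environment has a finite state set of arbitrary size and a finite ordered action set $\mathcal A$. Each episode starts at an independent draw $S_0$ from a fixed unknown distribution. After action $A_t$, the environment samples $(R_{t+1},S_{t+1})$ from a distribution that depends on $(S_t,A_t)$. From every state, the episode reaches a terminal state within $\tau$ steps. The terminal state has no actions and has value zero.

Let $Q_*$ and $V_*$ be the optimal value functions. The agent knows features $\phi(s,a)\in\mathbb R^d$, with $d\ge2$ and $\|\phi(s,a)\|\le1$. Norms are Euclidean for vectors and spectral for matrices.

**Assumption 1. (realizability)** For a known positive integer $B$, rewards lie in $[-B,B]$ and $Q_*(s,a)=\phi(s,a)^\top\theta$ for some $\theta$ with $\|\theta\|\le B$.

**Assumption 2. (discrete values)** $Q_*$ is integer-valued.

**Assumption 3. (no luck)** Every possible transition satisfies
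$$\mathbb E[R_{t+1}\mid S_t,A_t,S_{t+1}]+V_*(S_{t+1})=Q_*(S_t,A_t).$$

Values that are multiples of a known $\Delta$ are covered by rescaling, which replaces $B$ with $\lceil B/\Delta\rceil$. Assumptions 2 and 3 hold if transitions are deterministic and mean rewards are integers. They also allow random observations.

**Example 1. (combination lock)** At each of $\tau$ steps, one of two actions is correct. The agent receives a final reward of one if all its actions were correct, and zero otherwise. Each state displays freshly sampled features. Their distribution may depend arbitrarily on the episode so far, provided that $\phi^\top\theta$ is one for an action that keeps the reward attainable and zero for any other. Uniformly random actions succeed with probability $2^{-\tau}$. A given state may be very unlikely to recur, so storing action sequences does not let the agent return to it.

### 2.2 Agents and Regret

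An *$M$-bit agent* maintains a state in $\{0,1\}^M$. On observing an initial state, or a transition $(S_t,A_t,R_{t+1},S_{t+1})$, it applies a randomized map to its state and this observation. The map produces its next state and action. All retained seeds, counters and intermediate results count toward $M$.

Regret over $T$ episodes is the expected sum of the shortfalls $V_*(S_t)-Q_*(S_t,A_t)$ over all their steps. For a known $T\ge2$, let
$$\kappa=100\,d\,\tau\,|\mathcal A|\,B\,\lceil\log_2T\rceil,\qquad \ell=\lceil\ln(\kappa T)\rceil\le\kappa .$$
All constants in $O(\cdot)$ are absolute.

**Theorem 1. (almost-linear memory suffices)** For every integer $D$ with $1\le D\le\lceil\log_2d\rceil$, there is an agent with $O(D\,d^{1+1/D}\ell^4)$ bits such that, in every environment satisfying Assumptions 1–3,
$$\mathrm{Regret}(T)\le\kappa^{O(D)}.$$

The bound therefore also holds for Bayesian regret under any prior on these environments. A constant $D$ gives polynomial regret. The choice $D=\lceil\log_2d\rceil$ gives $O(d\ell^5)$ bits and quasi-polynomial regret. Memory depends on the horizon only logarithmically.

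A standard argument shows that the exponent of $d$ cannot fall below one.

**Theorem 2. (linear memory is necessary)** Let $\tau=1$, $|\mathcal A|=2$ and $B=\lceil\sqrt d\rceil$. There are features for which every agent with at most $d/2$ bits has $\mathrm{Regret}(T)\ge T/10$ in some environment satisfying Assumptions 1–3.

*Proof.* Let $S_0$ be uniform on $\{1,\dots,d\}$ and $\theta$ uniform on $\{-1,1\}^d$. At state $i$, one action has zero features and zero reward. The other has the $i$th coordinate vector as its features and reward $\theta_i$.

Let $P$ be the agent's state before an episode and $p$ the probability that it errs in that episode. Let $h$ denote binary entropy. Independence of the coordinates, Fano's inequality and concavity give
$$d/2\ge\mathbb I(\theta;P)\ge\sum_i\mathbb I(\theta_i;P)\ge d(1-h(p)).$$
Hence $p>1/10$, and each error costs one. ∎

### 2.3 Notation

The rest of the paper proves Theorem 1. We make no attempt to optimize the following parameters:
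$$\beta=\frac1{20B},\quad \alpha=\frac{\beta}{6d},\quad \lambda=\kappa^{-9},\quad \eta=\frac{\kappa^{-30}}T,\quad \delta=\frac{\kappa^{-9}}T,\quad k=200\ell .$$

A *random sign vector* is a vector $g\in\{-1,1\}^d$ with uniform, four-wise independent entries. It can be generated from a seed of $O(\log d)$ bits (Alon et al., 1999). Different sign vectors use independent seeds. For every $u$, we have $\mathbb E(g^\top u)^2=\|u\|^2$ and $\mathbb E(g^\top u)^4\le3\|u\|^4$. The Paley–Zygmund inequality therefore gives
$$\mathbb P\big(|g^\top u|<\|u\|/2\big)\le13/16\le e^{-1/5}.\tag{1}$$

Until Section 5.3, we fix an environment with an arbitrary initial distribution.

## 3 Seeking Information

### 3.1 Ensembles and Their Runs

An *ensemble* is a list $e=(\hat\theta,w_1,\dots,w_k)$ of vectors in $\mathbb R^d$. One can think of its members as $\hat\theta+w_j$. Their disagreement at a feature vector $x$ is $s(x)=\max_j|w_j^\top x|$.

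To examine an action with features $x$, the ensemble draws a fresh $U$ uniformly from $[1,2]$. It declares the action

- *known* if $s(x)\le U\alpha$,
- *unknown* if $s(x)>U\beta$,
- *borderline* otherwise.

A known or borderline action receives the label $\lfloor\hat\theta^\top x+U/3\rfloor$, clipped to $[-B,B]$. This label equals $\theta^\top x$ whenever $|\hat\theta^\top x-\theta^\top x|<1/3$.

A *run* of the ensemble controls one episode and emits labeled features. At each state $S_t$, including the terminal state, it proceeds as follows.

1. Examine every action. Emit the features and label of each action that is not unknown.
2. If $t\geq 1$, $A_{t-1}$ was unknown, and no action at $S_t$ is unknown, emit $\phi(S_{t-1},A_{t-1})$ and stop. Its label is $R_t$ plus the largest label at $S_t$, taken to be zero at the terminal state.
3. If $S_t$ is terminal or some action is borderline, stop.
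4. Execute the first unknown action. If there is none, execute the first action with the largest label.

After the run stops, the episode is completed arbitrarily. A run emits at most $\tau|\mathcal A|$ pairs $(x,y)$, each with $|y|\le2B$. Define
$$C_e=\mathbb E\sum xx^\top,\qquad b_e=\mathbb E\sum yx,$$
where the sums range over the pairs emitted in one run. Both have norm at most $\kappa$. The agent never stores the matrix $C_e$.

### 3.2 Soundness

A linear learning rule initialized at $g$ and trained on exact labels ends at $\theta+L(g-\theta)$ for some matrix $L$. Accordingly, we say that an ensemble *tracks* $L$, with sign vectors $g_1,\dots,g_k$ as *priors*, if
$$\|\hat\theta-(\theta-L\theta)\|\le\alpha/2\qquad\text{and}\qquad\|w_j-Lg_j\|\le\alpha/2\quad\text{for all }j.$$
In this case $s(x)\le\sqrt d\,\|L^\top x\|+\alpha/2$. In particular,
$$\|L^\top x\|\le\kappa^{-2}\quad\Longrightarrow\quad x\text{ is declared known}.\tag{2}$$

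A run is *sound* if every label assigned in step 1 equals the optimal action value. An ensemble is *reliable* if its run is sound with probability at least $1-\eta$.

The states in a run depend on the priors, so (1) cannot be applied to them directly. Stopping at borderline actions resolves this difficulty.

**Lemma 1. (soundness)** Fix $L$ and draw $k$ independent random sign vectors. With probability at least $1-\delta$, every ensemble that tracks $L$ with these priors is reliable. Moreover, every reliable ensemble satisfies $\|b_e-C_e\theta\|\le\kappa^{-29}$.

*Proof.* Write $\sigma(x)=\|L^\top x\|$. Let $\pi_L$ select the first action with $\sigma>5\alpha$, or the first optimal action if there is none. This policy does not depend on the priors.

Say that $x$ is *missed* if $\max_j|g_j^\top L^\top x|<\sigma(x)/2$. Given the priors, let $p$ be the probability that $\pi_L$ visits a state with a missed feature vector. By (1), $\mathbb Ep\le\tau|\mathcal A|e^{-k/5}\le\eta\delta$. Hence $p\le\eta$ with probability at least $1-\delta$.

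If $x$ is not missed, then $\sigma(x)\le2s(x)+\alpha$, and the following hold.

- If $x$ is known, then $\sigma(x)\le5\alpha$.
- If $x$ is unknown, then $\sigma(x)>(\beta-\alpha/2)/\sqrt d>5\alpha$.
- If $x$ is not unknown, then $\sigma(x)\le5\beta$. Thus $|(\hat\theta-\theta)^\top x|\le5\beta B+\alpha/2<1/3$, and its label is exact.

So at a state with no missed features, all labels are exact, and the run either stops or takes the action of $\pi_L$. Coupling the run with an episode of $\pi_L$ shows that it is unsound with probability at most $p$.

For the last claim, note that a run never uses rewards in its decisions. We may therefore replace each $R_t$ by its conditional mean given $(S_{t-1},A_{t-1},S_t)$ without changing $b_e$. By Assumption 3, every pair emitted in a sound run then has $y=\theta^\top x$. It follows that $\|b_e-C_e\theta\|\le3B\tau|\mathcal A|\eta\le\kappa^{-29}$. ∎

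## 4 Retaining Information

### 4.1 Codes

For a collection $\mathcal B$ of at most $\kappa^2$ ensembles, let
$$\Sigma=\sum_{e\in\mathcal B}C_e,\qquad F=\lambda(\Sigma+\lambda I)^{-1},\qquad\bar\theta=(\Sigma+\lambda I)^{-1}\sum_{e\in\mathcal B}b_e.\tag{3}$$
The vector $\bar\theta$ is a ridge regression estimate, and $F$ suppresses the directions that $\mathcal B$ covers. If the ensembles in $\mathcal B$ are reliable, Lemma 1 gives
$$\|\bar\theta-(\theta-F\theta)\|\le\kappa^{9}\kappa^{2}\kappa^{-29}=\kappa^{-18}.\tag{4}$$

The agent maintains an append-only *library* of ensembles. Each has a level $i\in\{0,\dots,D-1\}$. Let
$$m_i=\lfloor d^{1-i/D}\rfloor,\qquad q_i=50\,m_i\,\ell .$$

A level-0 ensemble is stored explicitly. An ensemble at level $i\ge1$ has a *base*, which consists of the library ensembles of lower level that were present when it was created. Its *code* contains seeds for priors $g_1,\dots,g_k$, seeds for the $q_i$ sign-vector columns of a matrix $G$, and coefficients $c_0,\dots,c_k\in\mathbb R^{q_i}$. With $F$ and $\bar\theta$ computed from the base, the ensemble is *defined* by
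$$\hat\theta=\bar\theta+FGc_0,\qquad w_j=F(g_j-Gc_j).\tag{5}$$

Stored numbers have $O(\ell)$ bits. An ensemble at any level $i$ thus occupies $O(m_i\ell^3)$ bits.

A code determines its ensemble only together with the environment. Appendix A shows how to evaluate (5) to high accuracy by running the base ensembles. Since (5) uses the stored coefficients, decoding errors do not alter the library.

### 4.2 Compression

Suppose that we wish to replace an ensemble $e$ by one at level $i\ge1$. Let $\Sigma,F,\bar\theta$ come from the level-$i$ base, and let $C=C_e$. Draw $G$, and define
$$W=FG,\qquad K=(W^\top CW+\lambda I)^{-1}W^\top CF,\qquad L=F-WK.\tag{6}$$
Note that $\|W\|^2\le\|G\|^2\le dq_i\le\kappa^3$. Next, draw fresh priors and compute coefficients within distance $\kappa^{-4}$ of
$$c_0^*=(W^\top CW+\lambda I)^{-1}W^\top(b_e-C\bar\theta),\qquad c_j^*=Kg_j.\tag{7}$$
We call the ensemble $e'$ given by (5) the *compression* of $e$.

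**Lemma 2. (tracking)** If $e$ and the base ensembles are reliable, then $e'$ tracks $L$.

*Proof.* With the exact coefficients (7), we have $w_j=Lg_j$. Also,
$$b_e-C\bar\theta=CF\theta+(b_e-C\theta)-C(\bar\theta-\theta+F\theta).$$
The first term contributes $K\theta$ to $c_0^*$. By (4) and Lemma 1,
$$\|\bar\theta+Wc_0^*-(\theta-L\theta)\|\le\kappa^{-18}+\kappa^{12}(\kappa^{-29}+\kappa^{-17})\le\alpha/4.$$
Approximating the coefficients moves each vector by at most $\|W\|\kappa^{-4}\le\alpha/4$. ∎

The quantity $\operatorname{tr}(L^\top CL)$ measures how uncertain $e'$ is about the features that $e$ emits. The next lemma states the dichotomy behind the memory bound.

**Lemma 3. (short code or many directions)** With probability at least $1-\delta$ over $G$, at least one of the following holds:
$$\operatorname{tr}(L^\top CL)\le\kappa^{-5}/4,\qquad\text{or}\qquad\det(\Sigma+C+\lambda I)\ge2^{m_i+1}\det(\Sigma+\lambda I).$$

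*Proof.* Write $m=m_i$, $q=q_i$ and $\Lambda=\Sigma+\lambda I$. The second alternative does not involve $G$. Suppose that it fails. Then $\Lambda^{-1/2}C\Lambda^{-1/2}$ has at most $m$ eigenvalues that are at least one. Let $E$ be the span of their eigenvectors, and let $\mathcal U=\Lambda^{-1/2}E$. If $u\perp\mathcal U$, then $\Lambda^{-1/2}u\perp E$, so
$$u^\top FCFu\le\lambda^2\|\Lambda^{-1/2}u\|^2\le\lambda\|u\|^2.\tag{8}$$

The unit sphere of $\mathcal U$ has a $1/(4\sqrt d)$-net with at most $(1+8\sqrt d)^m\le\kappa^m$ points. By (1), except with probability $\kappa^me^{-q/5}\le\delta$, each net point $u$ has $|g^\top u|\ge1/2$ for some column $g$ of $G$. Since columns have norm $\sqrt d$, this implies
$$\|G^\top u\|\ge\|u\|/4\qquad\text{for all }u\in\mathcal U.$$
Consequently, for every unit vector $v\in\mathbb R^d$ there is a $c$ with $\|c\|\le4$ and $v-Gc\perp\mathcal U$. This $c$ satisfies $\|v-Gc\|\le5\sqrt{dq}$.

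The vector $Kv$ minimizes $(v-Gc)^\top FCF(v-Gc)+\lambda\|c\|^2$ over $c$. Comparing it with the choice above and using (8),
$$(Lv)^\top C(Lv)\le25\lambda dq+16\lambda\le41\lambda dq.$$
Summing over an orthonormal basis gives $\operatorname{tr}(L^\top CL)\le41\lambda d^2q\le\kappa^{-5}/4$. ∎

### 4.3 Preserving Progress

A compression may behave differently from the original ensemble. We show that it nevertheless preserves the ability to find something new.

Fix any partition of feature vectors into *new* and *old*. Call a run *productive* if it examines a state $S_t$ such that

1. every action with old features at $S_0,\dots,S_t$ is declared known, and
2. the run emits the features of an action at $S_t$, and these features are new.

**Lemma 4. (preservation)** Suppose that $e$ and $e'$ are reliable, $e'$ tracks $L$, and $\operatorname{tr}(L^\top C_eL)\le\kappa^{-5}$. Then
$$\mathbb P(\text{run of }e'\text{ is productive})\ge\mathbb P(\text{run of }e\text{ is productive})-3/\kappa.$$

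*Proof.* Couple the runs so that they share an initial state and share transitions for as long as their actions agree. By Markov's inequality, $e$ emits some $x$ with $\|L^\top x\|>\kappa^{-2}$ with probability at most $\kappa^4\operatorname{tr}(L^\top C_eL)\le1/\kappa$. Exclude this event and the events that either run is unsound. Their total probability is at most $3/\kappa$. By (2), any vector that $e$ emits is now declared known if $e'$ examines it.

Suppose that the run of $e$ is productive, and take the smallest $t$ that witnesses this. At earlier states, $e$ declares all old actions known. It declares all new actions there unknown, since it would otherwise emit one.

Suppose inductively that $e'$ reaches $S_u$, for some $u\le t$, having made the same declarations as $e$ at earlier states. The old features at $S_u$ are emitted by $e$, so $e'$ declares them known.

If $e'$ declares some new action at $S_u$ known or borderline, it emits that action's features and is productive. This must happen if $u=t$, because $e$ emits a new feature vector of $S_t$.

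Otherwise $u<t$, and the declarations of the two runs agree at $S_u$. By soundness their labels also agree. Since $e$ does not stop there, neither does $e'$, and both take the same action. This continues the induction. ∎

## 5 Cost-Benefit Analysis

### 5.1 A Learning Stage

The *deferral probability* of an ensemble is the probability that its run encounters an action that is not known. A *stage* seeks a reliable ensemble with deferral probability at most $1/2$. It starts with an empty library and repeats the following round.

1. **Fit.** Let $F_0,\bar\theta_0$ be given by (3) for the entire library. Draw fresh priors. Form a level-0 candidate whose vectors are within $\kappa^{-4}$ of $\bar\theta_0,F_0g_1,\dots,F_0g_k$.
2. **Test.** Estimate the candidate's deferral probability to within $1/8$. If the estimate is at most $3/8$, return the candidate and discard the library.
3. **Compress.** For $i=1,\dots,D-1$, draw $G$ and let $L$ be given by (6) for the current candidate. Estimate $\operatorname{tr}(L^\top CL)$ to within $\kappa^{-5}/4$. If the estimate exceeds $\kappa^{-5}/2$, leave this loop. Otherwise replace the candidate by its level-$i$ compression.
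4. **Retain.** Append the candidate to the library.

The following lemma is proved in Appendix A.

**Lemma 5. (recomputation)** Suppose that the library holds at most $\kappa^2$ ensembles and that earlier computations met their tolerances. A round can be executed with $\kappa^{O(D)}$ episodes and $O(Dd\ell^3)$ bits beyond the library, so that all its computations meet their tolerances with probability at least $1-\delta$.

### 5.2 The Size of the Library

**Lemma 6. (one stage)** With probability at least $1-\kappa^3\delta$, a stage returns a reliable level-0 ensemble with deferral probability at most $1/2$. It does so within $\kappa^{O(D)}$ episodes and with $O(Dd^{1+1/D}\ell^4)$ bits.

*Proof.* Consider the first $\kappa^2$ rounds. Each matrix $L$ is determined before its priors are drawn, and each pair $(\Sigma,C)$ is determined before its $G$ is drawn. Lemmas 1, 3 and 5 therefore apply conditionally on the past. Their failure probabilities sum to at most $(2D+1)\kappa^2\delta\le\kappa^3\delta$. Assume that none fails.

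By induction, all ensembles are reliable. Indeed, a fitted candidate tracks $F_0$ by (4), and a compression tracks its $L$ by Lemma 2.

*Number of rounds.* Consider a round that does not return. Call $x$ new if $\|F_0x\|>\kappa^{-2}$. By (2), the fitted candidate always declares old actions known.

If its run encounters an action that is not known, it emits the features of some such action. Borderline actions are emitted immediately. If it meets none, it follows unknown actions until step 2 of the run emits one. The emitted features must be new, so the run is productive. Since the test did not return, this has probability at least $1/4$.

Each accepted compression has $\operatorname{tr}(L^\top CL)\le\kappa^{-5}$. By Lemma 4, the retained ensemble $e$ is productive with probability at least $1/4-3D/\kappa\ge1/5$.

Let $\Lambda=\Sigma+\lambda I$ for the entire library before $e$ is appended. Since $F_0^2\preceq\lambda\Lambda^{-1}$,
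$$\operatorname{tr}(\Lambda^{-1}C_e)\ge\lambda^{-1}\operatorname{tr}(F_0C_eF_0)\ge\kappa^9\kappa^{-4}/5\ge1.$$
Thus appending $e$ at least doubles $\det\Lambda$. On the other hand, any collection of at most $\kappa^2$ ensembles satisfies
$$0\le\log_2\det(I+\Sigma/\lambda)\le d\log_2(1+\kappa^{12})\le N,\qquad N=13d\log_2\kappa.\tag{9}$$
Since $N+1<\kappa^2$, the stage returns after retaining at most $N$ ensembles. The test ensures that the deferral probability is then at most $1/2$.

*Memory.* An ensemble is retained at level $i\le D-2$ only when compression to level $i+1$ is rejected. In that case $\operatorname{tr}(L^\top CL)>\kappa^{-5}/4$. By Lemma 3, retaining it increases the log-determinant for levels $0,\dots,i$ by at least $m_{i+1}+1$.

That log-determinant never decreases, and it obeys (9). Level $i$ therefore holds at most $N/(m_{i+1}+1)$ ensembles, which occupy
$$O\!\left(\frac{N\,m_i\,\ell^3}{m_{i+1}+1}\right)=O(d^{1+1/D}\ell^4)$$
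bits. The last level holds at most $N$ ensembles and has $m_{D-1}\le d^{1/D}$, so it obeys the same bound. Summing over levels and applying Lemma 5 completes the proof. ∎

### 5.3 Regret

*Proof of Theorem 1.* The agent executes $J=\lceil\log_2T\rceil$ stages in sequence and keeps the ensembles they return.

In each episode, the first returned ensemble acts greedily on its labels for as long as it declares all actions known. At the first state where it does not, it passes control to the second ensemble, and so on. If all returned ensembles pass, the stage in progress receives the rest of the episode. Once all $J$ stages have finished, such episodes are completed arbitrarily.

The ensembles preceding a stage are fixed while it runs. The states at which it receives control are therefore i.i.d., and Lemma 6 applies with their law as the initial distribution. If a stage would exceed its episode or memory bound, the agent abandons learning. The returned ensembles occupy $O(Jd\ell^2)$ bits, so the memory bound always holds. The probability that any stage fails is at most $J\kappa^3\delta\le1/T$.

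Absent a failure, an episode can contain a suboptimal action in only three ways.

- It reaches an unfinished stage. There are at most $J\kappa^{O(D)}$ such episodes.
- A returned ensemble assigns an incorrect label. Its behavior until it passes control is an initial part of its run, so this has probability at most $J\eta$.
- All $J$ ensembles pass. This has probability at most $2^{-J}\le1/T$.

The total shortfall in an episode is at most $2B\tau$. Hence
$$\mathrm{Regret}(T)\le2B\tau\big(J\kappa^{O(D)}+TJ\eta+2\big)=\kappa^{O(D)}.\qquad∎$$

## 6 Closing Remarks

Under our assumptions, the epistemic state needed for polynomial regret exceeds a point estimate by at most an arbitrarily small power of the dimension, apart from logarithmic factors. The agent does rely on a full covariance matrix. However, it retains only the means to make the environment multiply that matrix by a vector. The polynomials involved are large, so the result establishes what is possible and does not supply a practical agent.

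We have not determined whether $\tilde O(d)$ bits allow polynomial regret, or whether the degree must grow with $D$.

The argument also uses two features of the model in an essential way. Repeatable episodes give the codes a fixed meaning. Discrete values let the agent round a confident prediction to an exact label, which prevents errors from growing across rounds. It would be interesting to know whether an action gap can replace discreteness, and what remains possible in a single stream of experience.

## Appendix A: Recomputation

We prove Lemma 5.

**Stability of runs.** Suppose that corresponding vectors of ensembles $e$ and $\tilde e$ differ by at most $\zeta\le1$. Couple their runs using the same draws $U$ and the same transitions.

For each examined action, the declarations differ with probability at most $\zeta/\alpha+\zeta/\beta$. The labels differ with probability at most $3\zeta$. The runs therefore differ with probability at most $3\tau|\mathcal A|\zeta/\alpha\le\kappa^2\zeta$. It follows that
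$$\|C_e-C_{\tilde e}\|\le\kappa^3\zeta,\qquad\|b_e-b_{\tilde e}\|\le\kappa^3\zeta.\tag{10}$$

**Linear systems.** Every system in (3) and (5)–(7) has the form $(H+\lambda I)z=y$, where $H$ is $\Sigma$ or $W^\top CW$. In both cases $H\succeq0$ and $\|H\|+\lambda\le\kappa^5$. Emitted labels are bounded by $2B$ at every level. Thus all right-hand sides, solutions and coefficients have norm $\kappa^{O(1)}$, with an exponent independent of the level.

Starting from zero, iterate
$$z\leftarrow z-\kappa^{-5}\big((H+\lambda I)z-y\big).$$
This map contracts by a factor of $1-\kappa^{-14}$. Let $z_*$ be the solution. If each iteration incurs error at most $\xi$, the error after $n$ iterations is at most
$$(1-\kappa^{-14})^n\|z_*\|+\kappa^{14}\xi.$$
Accuracy $\zeta$ therefore requires $\kappa^{O(1)}\log(2/\zeta)$ products with $H$, with these products and $y$ computed to accuracy $\zeta/\kappa^{O(1)}$. Only a constant number of vectors are held at once.

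**Queries.** A *query* to an ensemble $e$ takes a vector $v$ with $\|v\|\le1$ and returns $C_ev$ and $b_e$ to accuracy $\zeta$. Longer vectors are handled by scaling.

To answer a query, first reconstruct the ensemble to accuracy $\zeta/(2\kappa^3)$. Then run the reconstruction repeatedly, keeping running averages of $\sum x(x^\top v)$ and $\sum yx$. By (10) and Hoeffding's inequality applied to each coordinate, $\kappa^{O(1)}\zeta^{-2}\log(2/\delta')$ episodes suffice for failure probability $\delta'$.

At level 0, reconstruction is immediate. At a higher level, (5) requires $O(k)$ linear systems in the matrix $\Sigma$ of the base. Each product with $\Sigma$ is obtained by querying the base ensembles one at a time and adding the results. The sum of their vectors $b_e$ is obtained in the same way. A query thus makes $\kappa^{O(1)}\log(2/\zeta)$ queries at strictly lower levels, each to accuracy $\zeta/\kappa^{O(1)}$.

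**A round.** The fit requires $k+1$ systems in the matrix of the entire library. The test requires $O(\ell)$ runs of an explicit ensemble.

A product with $W^\top CW=G^\top FCFG$ requires two systems in the base and one query to the candidate. Entries of $G$ are generated from their seeds when needed. The coefficients (7) are obtained by solving $k+1$ systems with these products. The trace is obtained by computing $(Lv)^\top C(Lv)$ for each coordinate vector $v$ in turn.

Altogether, a round makes $\kappa^{O(1)}$ top-level queries, each to accuracy $\kappa^{-O(1)}$.

**Totals.** The recursion has depth at most $D=O(\ell)$. Every accuracy is therefore at least $\kappa^{-O(D)}$, and there are at most $Q=\kappa^{O(D)}$ queries in total. This count does not depend on the sample sizes.

Give each query failure probability $\delta'=\delta/(2Q)$, and give the test failure probability $\delta/2$. Each uses fresh episodes, so a union bound applies. The number of episodes is $\kappa^{O(D)}$.

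Using $O(D\ell)$ bits per working number keeps all rounding errors, including those of the running averages, within tolerance. Each level of recursion holds $O(k)$ vectors in $\mathbb R^d$ and a constant number of counters, for $O(D^2d\ell^2)$ bits in total. The top level also holds seeds and $O(k)$ vectors of length at most $50d\ell$. The working memory is therefore $O(Dd\ell^3)$ bits. ∎
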